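\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Expansions and optimal rates of convergence for the R\'enyi and Tsallis entropies of order less than one of normalized IID sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the normalized sum of IID random vectors in $\R^d$ with mean zero and identity covariance. Assume that some $S_n$ has a density, and let $0<\alpha<1$. Whenever the R\'enyi and Tsallis entropies of order $\alpha$ of $S_n$ converge to their Gaussian values, we give an asymptotic formula for the error. It contains an explicit nonlinear term produced by a single large summand. If a moment of order greater than two is finite, the formula yields a necessary and sufficient tail condition for the rate $O(1/n)$. A finite moment of order $s>\max\{2,d(1-\alpha)/\alpha\}$ gives an expansion in powers of $1/n$ with remainder $o(n^{-\alpha(s-2)/2}(\log n)^{-(\alpha s-d(1-\alpha))/2})$, and this remainder cannot be improved. On the line, a moment of order $2+2/\alpha$ guarantees the rate $O(1/n)$, and no moment of lower order does.
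\end{abstract}

\begin{IEEEkeywords}
R\'enyi entropy, Tsallis entropy, central limit theorem, Edgeworth expansion, heavy tails, rate of convergence.
\end{IEEEkeywords}

{\bf MSC2020 Classification:} Primary 94A17, 60F05. Secondary 62B10.

\section{Introduction}

For a random vector $X$ in $\R^d$ with density $f$, the R\'enyi entropy \cite{RE} and the Tsallis entropy \cite{HC,T} of order $\alpha>0$, $\alpha\ne1$, are
$$
R_\alpha(X)=\frac1{1-\alpha}\log\int f^\alpha,\qquad
T_\alpha(X)=\frac1{1-\alpha}\Big(\int f^\alpha-1\Big).
$$
At $\alpha=1$ both are understood as the Shannon entropy $H(X)=-\int f\log f$. Throughout the paper $X$ has mean zero and identity covariance, $X_1,X_2,\dots$ are independent copies of $X$, and
$$S_n=\frac{X_1+\dots+X_n}{\sqrt n}.$$
We write $G$ for a standard Gaussian vector and $g$ for its density. The question is how fast the entropies of $S_n$ approach those of $G$.

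For the Shannon entropy the subject began with Linnik \cite{LI} and Barron \cite{BA}. The rate $O(1/n)$ was obtained under Poincar\'e-type conditions in \cite{ABBN,JB}. Bobkov, Chistyakov and G\"otze \cite{BCG} showed that if $d=1$, $\E|X|^s<\infty$ and some $H(S_n)$ is finite, then $H(S_n)$ has an expansion in powers of $1/n$ with remainder $o((n\log n)^{-(s-2)/2})$.

Cui, Sun and Ding \cite{CSD} treated all orders $\alpha>0$ on the line. They assumed that all moments of $X$ are finite and that some power of its characteristic function is integrable. For both entropies they obtained the rate $O(n^{-1/2})$ when $\alpha>1$, and the rate $O(n^{-\alpha/2+\gamma})$, with $\gamma>0$ arbitrarily small, when $\alpha\le1$. For $1<\alpha<\infty$ this was superseded by Bobkov and Marsiglietti \cite{BM}. Under the same integrability condition and $\E|X|^s<\infty$, they found an expansion with remainder $o(n^{-(s-2)/2})$.

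Less is known for $0<\alpha<1$. Li, Marsiglietti and Melbourne \cite{LMM} proved convergence in $\R^d$, without a rate, for log-concave densities and for compactly supported, spherically symmetric, unimodal densities. The results of \cite{BCG2} concern the R\'enyi divergence, which is not a difference of entropies when $\alpha\neq1$. The best rate that we have found in the literature for $\alpha<1$ is still that of \cite{CSD}. This is the range studied here. Its difficulty is that a region of very small probability can carry a large part of $\int f^\alpha$.

Fix $0<\alpha<1$ and put
$$\theta=\frac{1-\alpha}{\alpha},\qquad I_\alpha=\int g^\alpha=(2\pi)^{d(1-\alpha)/2}\alpha^{-d/2}.$$
The coefficients of our expansion come from the formal computation used in \cite{BM} for $\alpha>1$. Write $z\cdot y=\sum z_ly_l$, also for complex vectors, and let $\W P(x)=\E P(x+\ii G)$. Define polynomials $P_l$ by the identity of formal power series in $h$
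\begin{equation}\label{formal}
\exp\Big(h^{-2}\log\E e^{hz\cdot X}-\frac{z\cdot z}2\Big)=1+\sum_{l\ge1}h^lP_l(z).
\end{equation}
Then $U_l=\W P_l$ are the usual Edgeworth polynomials \cite{P}. Define $a_j$ and $b_j$, again formally, by
\begin{equation}\label{coeff}
\frac1{I_\alpha}\int\Big(1+\sum_{l\ge1}h^lU_l\Big)^\alpha g^\alpha
=1+\sum_{j\ge1}a_jh^{2j}=\exp\Big((1-\alpha)\sum_{j\ge1}b_jh^{2j}\Big).
\end{equation}
Odd powers vanish because $U_l$ has the parity of $l$. The numbers $a_j,b_j$ involve only moments of order at most $2j+2$, so they are defined when $\E|X|^{2j+2}<\infty$. In terms of the coordinates $X^{(p)}$ of $X$, the Appendix shows that
\begin{equation}\label{b1}
b_1=\frac{1-\alpha}{8\alpha}\big(\E|X|^4-d(d+2)\big)-\frac{2-\alpha}{12\alpha}\sum_{p,q,r}\big(\E X^{(p)}X^{(q)}X^{(r)}\big)^2 .
\end{equation}
For an integer $m\ge0$, the symbol $\Delta_{n,m}$ denotes either of the two remainders
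$$
R_\alpha(S_n)-R_\alpha(G)-\sum_{j=1}^m\frac{b_j}{n^j},\qquad
\frac{T_\alpha(S_n)-T_\alpha(G)}{I_\alpha}-\frac1{1-\alpha}\sum_{j=1}^m\frac{a_j}{n^j}.
$$
Every statement about $\Delta_{n,m}$ holds for both.

We describe these remainders through the law of one summand $Y=X/\sqrt n$. For a finite nonnegative measure $\nu$ on $\R^d$ let
$$J(\nu)=\frac1{I_\alpha}\int\big[(g+\nu*g)^\alpha-g^\alpha\big]\in[0,\infty].$$
Let $\mathcal Q$ be the family of cubes $p+[0,1)^d$, $p\in\mathbb Z^d$, and set
\begin{align*}
\nu_n&=n\,\Prob(Y\in\cdot\,,\ |Y|>1),\qquad J_n=J(\nu_n),\\
L_{n,m}&=n\,\E\Big[e^{\theta|Y|^2/2}\one_{|Y|\le1}-\sum_{j=0}^{m+1}\frac{(\theta|Y|^2/2)^j}{j!}\Big],\\
\eps_{n,m}&=n\,\E\min\{|Y|^{2m+2},|Y|^{2m+4}\},\\
\Sigma_n&=n^\alpha\sum_{Q\in\mathcal Q}\Prob\big(Y\in Q,\ |Y|>\sqrt{\log n}\big)^\alpha .
\end{align*}

\vspace{0.3cm}
\textbf{Main Theorem.} {\it Let $0<\alpha<1$ and let $m\ge0$ be an integer. Assume that
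\begin{enumerate}
\item $X$ has mean zero and identity covariance, and $\E|X|^{2m+2}<\infty$;
\item $S_{n_0}$ has a density for some $n_0$.
\end{enumerate}

(a) $\Delta_{n,m}\to0$ if and only if $J_n\to0$. In that case
\begin{equation}\label{main}
\Delta_{n,m}=\frac{J_n+\alpha L_{n,m}}{1-\alpha}+o(J_n+\eps_{n,m})+O(n^{-m-1}).
\end{equation}

(b) Assume also that $\E|X|^s<\infty$ for some $s>2$. Let $\omega_n=\omega(n)$, where $\omega$ is a positive regularly varying function of negative index, and suppose that $n^{-m-1}=O(\omega_n)$. Then
$$\Delta_{n,m}=O(\omega_n)\quad\Longleftrightarrow\quad\Sigma_n=O(\omega_n).$$
The same holds with $o$ in place of all three $O$'s.}
\vspace{0.3cm}

For $m=0$, conditions 1) and 2) only say that the normalization and the entropies make sense. No density is assumed to be bounded. Lemmas \ref{gauge} and \ref{basic} below show that $J_n\to0$ whenever $\E|X|^s<\infty$ for some $s\ge2$ with $s>d\theta$. Thus finite variance is enough for (\ref{main}) with $m=0$ when $\alpha>d/(d+2)$.

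To read the error terms in (\ref{main}), note that Taylor's formula and the dominated and monotone convergence theorems give
\begin{equation}\label{eps}
L_{n,m}=O(\eps_{n,m}),\qquad n^m\eps_{n,m}\to0,\qquad n^{m+1}\eps_{n,m}\uparrow\E|X|^{2m+4}\in(0,\infty].
\end{equation}
In particular the term $O(n^{-m-1})$ can be dropped when $\E|X|^{2m+4}=\infty$.

In terms of moments the theorem takes the following form.

\vspace{0.3cm}
\textbf{Corollary.} {\it Let $0<\alpha<1$ and $s>\max\{2,d\theta\}$. Put
$$\gamma=\alpha s-d(1-\alpha)>0,\qquad \omega_n=n^{-\alpha(s-2)/2}(\log n)^{-\gamma/2}.$$
In each statement, $X$ has mean zero and identity covariance and satisfies condition 2).

(i) If $\E|X|^s<\infty$ and $m=\lfloor s/2\rfloor-1$, then $\Delta_{n,m}=o(\omega_n)$.

(ii) For this $m$ and any positive sequence $\delta_n\to0$, there is an $X$ with a bounded density and $\E|X|^s<\infty$ such that $\limsup\Delta_{n,m}/(\delta_n\omega_n)=\infty$.

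(iii) If $X$ has a density $f(x)\sim A|x|^{-d-s}$ as $|x|\to\infty$, with $A>0$, and $m=\lceil s/2\rceil-2$, then
$$\Delta_{n,m}\sim\frac{\Omega_dA^\alpha(s-2)^{-\gamma/2}}{(1-\alpha)\gamma I_\alpha}\,\omega_n,\qquad \Omega_d=\frac{2\pi^{d/2}}{\Gamma(d/2)}.$$}
\vspace{0.3cm}

Under the hypotheses of \cite{CSD}, part (i) gives a complete expansion in powers of $1/n$. So the bound $O(n^{-\alpha/2+\gamma})$ of that paper is not sharp. Far fewer moments suffice for the first term. If $2+2/\alpha>d\theta$, which is always true for $d\le2$, then
$$\E|X|^{2+2/\alpha}<\infty\quad\Longrightarrow\quad R_\alpha(S_n)-R_\alpha(G)=\frac{b_1}n+o\Big(\frac1n\Big).$$
Among laws with a finite moment of some order greater than two, the rate $O(1/n)$ holds exactly when $\Sigma_n=O(1/n)$. By Lemma \ref{tail} this forces all moments of order less than $2+2/\alpha$ to be finite. For $\alpha\ge1$, by contrast, four moments are enough in the settings of \cite{BCG,BM}.

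Several ingredients are classical. Truncation and the dominance of one large summand come from large deviation theory \cite{NA}. For distribution functions, rates were characterized by tail conditions by Ibragimov \cite{IB}, and leading terms depending on one summand were developed by Hall \cite{HA}. We measure errors in a quasi-norm of Wiener amalgam type \cite{FS}. Unbounded densities are handled by a variant of the binomial decomposition described in \cite[Section 2]{BCG}. Bounding the tail of $\int f^\alpha$ by H\"older's inequality is a step in \cite{CSD}. The main new step is Theorem 1, which isolates the contribution of the large summands to $\int f^\alpha$ up to a factor $1+o(1)$.

\section{R\'enyi and Tsallis entropies of a perturbed Gaussian density}

We identify an integrable function with the measure of which it is the density. The letters $c,C$ denote positive constants that do not depend on $n$. In Lemmas \ref{basic} and \ref{multi} they do not depend on $\nu$ either. For a finite signed measure $\sigma$ put
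$$\|\sigma\|=\sum_{Q\in\mathcal Q}|\sigma|(Q)^\alpha .$$

Both entropies are functions of $\int f^\alpha$. The next theorem evaluates this integral for a nearly Gaussian law perturbed by rare jumps of any size.

\vspace{0.3cm}
\textbf{Theorem 1.} {\it Let $0<\alpha<1$. Let $\nu_n$ and $q_{n,j}$, $0\le j\le n$, be arbitrary finite nonnegative measures. Let $t_{n,j}\in[0,1]$ with $t_{n,0}=t_{n,1}=1$, and suppose that
$$p_n=\sum_{j=0}^nt_{n,j}\,\nu_n^{*j}*q_{n,j}$$
is absolutely continuous for large $n$. Let $\delta_n\to0$ be positive, and assume that
\begin{enumerate}
\item $\sup_{n,j}\|q_{n,j}\|<\infty$;
\item for each fixed $j$ and large $n$, $q_{n,j}=(1+v_{n,j})g+e_{n,j}$, where the functions $v_{n,j}$ and $e_{n,j}$ satisfy $\sup_x|v_{n,j}(x)|\to0$ and $\|e_{n,j}\|=O(\delta_n)$.
\end{enumerate}
Then $\int p_n^\alpha\to I_\alpha$ if and only if $J(\nu_n)\to0$. In that case
\begin{equation}\label{thm1}
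\int p_n^\alpha=\int(1+v_{n,0})^\alpha g^\alpha+(1+o(1))I_\alpha J(\nu_n)+O(\delta_n).
\end{equation}}

\textbf{Remark 1:} The functional $J$ cannot in general be linearized. Where $\nu*g$ is much smaller than $g$, its integrand is close to $\alpha g^{\alpha-1}(\nu*g)$. Where $\nu*g$ is much larger than $g$, it is close to $(\nu*g)^\alpha$. The proof does not need to locate the transition between these regions.

\vspace{0.2cm}
The proof rests on three lemmas.

\begin{lemma}\label{gauge}
For finite signed measures $\sigma,\tau$ and integrable functions $f$,
$$\|\sigma+\tau\|\le\|\sigma\|+\|\tau\|,\qquad\|\sigma*\tau\|\le2^d\|\sigma\|\|\tau\|,\qquad|\sigma|(\R^d)^\alpha\le\|\sigma\|,\qquad\int|f|^\alpha\le\|f\|.$$
If $s>d\theta$ and $r\ge1$, then, with $C=C(\alpha,d,s)$,
\begin{equation}\label{holder}
\|\sigma\one_{|x|>r}\|\le Cr^{d(1-\alpha)-\alpha s}\Big(\int_{|x|>r}|x|^s\,d|\sigma|\Big)^\alpha .
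\end{equation}
\end{lemma}

\begin{IEEEproof}
The first three bounds follow from subadditivity of $t\mapsto t^\alpha$. For the second we also use that the sum of two cubes of $\mathcal Q$ is a union of $2^d$ such cubes. The fourth is Jensen's inequality on each cube.

On the part of $p+[0,1)^d$ where $|x|>r$ we have $|x|\ge c(r+|p|)$. Also $\sum_p(r+|p|)^{-s/\theta}\le Cr^{d-s/\theta}$. H\"older's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$ now gives (\ref{holder}).
\end{IEEEproof}

\vspace{0.2cm}
For a finite nonnegative measure $\nu$ write
$$k=\nu*g,\qquad u(x)=\frac{k(x)}{g(x)}=\int e^{x\cdot y-|y|^2/2}\,d\nu(y),\qquad F(u)=(1+u)^\alpha-1 .$$
Then $I_\alpha J(\nu)=\int F(u)g^\alpha$. On $(0,\infty)$ the ratio $F(u)/u$ decreases, while $F(u)/u^\alpha=(1+1/u)^\alpha-(1/u)^\alpha$ increases. Hence $F$ is subadditive,
\begin{equation}\label{F1}
F(1)\min\{u,u^\alpha\}\le F(u)\le\min\{\alpha u,u^\alpha\},
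\end{equation}
and
\begin{equation}\label{F2}
\min\{t,t^\alpha\}F(u)\le F(tu)\le\max\{t,t^\alpha\}F(u)\qquad(t>0).
\end{equation}

\begin{lemma}\label{basic}
The functional $J$ is subadditive. For every finite nonnegative $\nu$ and every $r\ge0$,
\begin{gather}
J(\nu)\le C\|\nu\|,\qquad J(\nu)\le\int e^{\theta|y|^2/2}\,d\nu(y),\label{Jup}\\
\|\nu\one_{|x|>r+1}\|+\|k\one_{|x|>r+1}\|\le C\big(J(\nu)+e^{-\alpha r^2/4}\big),\label{Jtail}\\
\|\nu\|\le C\big(J(\nu)+J(\nu)^\alpha\big).\label{Jlow}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Subadditivity is inherited from $F$. By (\ref{F1}) and Lemma \ref{gauge}, $I_\alpha J(\nu)\le\int k^\alpha\le2^d\|g\|\|\nu\|$. The second bound in (\ref{Jup}) follows from $F(u)\le u$ and the Gaussian integral
\begin{equation}\label{gauss}
\frac1{I_\alpha}\int e^{x\cdot y-|y|^2/2}g(x)^\alpha\,dx=e^{\theta|y|^2/2}.
\end{equation}

We have $g(x)^2=e^{|\xi|^2}g(x+\xi)g(x-\xi)$. So for $|\xi|\le1$ we get $g(x)\le C(g(x+\xi)+g(x-\xi))$, and the same inequality holds for $k$. Raising it to the power $\alpha$ and averaging over $\xi$ gives
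$$k(x)^\alpha\le C\int_{|\xi|\le1}k(x+\xi)^\alpha\,d\xi .$$
Also $\nu(Q)\le Ck(x)$ for all $x\in Q\in\mathcal Q$. The $1$-neighbourhoods of the cubes have bounded overlap, so summing over the cubes yields
$$\|\nu\one_{|x|>r+1}\|+\|k\one_{|x|>r+1}\|\le C\int_{|x|>r}k^\alpha,\qquad\|\nu\|\le C\int k^\alpha .$$
The first bound gives (\ref{Jtail}), since $k^\alpha\le F(u)g^\alpha+g^\alpha$ and $\int_{|x|>r}g^\alpha\le Ce^{-\alpha r^2/4}$. The second gives (\ref{Jlow}): by (\ref{F1}) we have $u^\alpha\le C(F(u)+F(u)^\alpha)$, and Jensen's inequality applies to the probability density $g^\alpha/I_\alpha$.
\end{IEEEproof}

\vspace{0.2cm}
The third lemma shows that several jumps contribute much less than one.

\begin{lemma}\label{multi}
Suppose that $J=J(\nu)\le1/2$. For each $j\ge2$ there is a function $\phi_j\ge0$ such that
$$\nu^{*j}*g\le J^{\alpha/2}\,\nu*g+\phi_j,\qquad\|\phi_j\|\le C_jJ^{1+\alpha/3}.$$
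\end{lemma}

\begin{IEEEproof}
We may assume $J>0$. The function $u$ is smooth and convex, so $u(x+\xi)\ge u(x)$ whenever $\xi\cdot\nabla u(x)\ge0$. This holds on at least half of the ball $|\xi|\le(1+|x|)^{-1}$. On that ball $g(x+\xi)\ge e^{-3/2}g(x)$. Integrating $F(u)g^\alpha$ over the half ball gives the pointwise bound
\begin{equation}\label{point}
F(u(x))g(x)^\alpha\le C(1+|x|)^dJ .
\end{equation}

Put $\eta=J^{\alpha/2}$ and $\phi=k\one_{u>\eta}$, so that $k\le\eta g+\phi$. Where $u>\eta$, (\ref{F1}) gives $F(u)\ge F(1)\eta u^\alpha$. Hence (\ref{point}) implies
$$\phi(x)^\alpha\le C(1+|x|)^dJ/\eta .$$
Take $r=2\sqrt{\alpha^{-1}\log(1/J)}$. Use the last bound for $|x|\le r+1$ and (\ref{Jtail}) for $|x|>r+1$. This gives
$$\|\phi\|\le C(1+r)^{2d}J^{1-\alpha/2}+CJ\le CJ^{1-2\alpha/3}.$$

By (\ref{Jlow}), $\|\nu\|\le CJ^\alpha$. Since $\nu*k\le\eta k+\nu*\phi$, the claim for $j=2$ holds with $\phi_2=\nu*\phi$. If it holds for $j$, then
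$$\nu^{*(j+1)}*g\le\eta(\eta k+\phi_2)+\nu*\phi_j ,$$
and we may take $\phi_{j+1}=\phi_2+\nu*\phi_j$.
\end{IEEEproof}

\vspace{0.2cm}
\begin{IEEEproof}[Proof of Theorem 1]
Write $v=v_{n,0}$ and $M_n=\int(1+v)^\alpha g^\alpha$, so that $M_n\to I_\alpha$. For any sequence $t_n\to1$, (\ref{F2}) gives
\begin{equation}\label{model}
\int\big((1+v)g+t_n\,\nu*g\big)^\alpha
=M_n+\int(1+v)^\alpha F\Big(\frac{t_nu}{1+v}\Big)g^\alpha
=M_n+(1+o(1))I_\alpha J(\nu),
\end{equation}
uniformly over all $\nu$ with $J(\nu)<\infty$.

{\it Lower bound.} Let $\nu$ be the restriction of $\nu_n$ to a ball. Then $J(\nu)<\infty$ by (\ref{Jup}). Keeping only the terms $j=0,1$ of $p_n$, we find
$$(1+v)g+(1-\sup|v_{n,1}|)\,\nu*g\le p_n+|e_{n,0}|+\nu*|e_{n,1}| .$$
Raise this to the power $\alpha$ and integrate. By Lemma \ref{gauge} and (\ref{Jlow}), the last two terms contribute at most $C\delta_n(1+J(\nu))$. So (\ref{model}) gives
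$$\int p_n^\alpha\ge M_n+(1-o(1))I_\alpha J(\nu)-C\delta_n,$$
uniformly in the ball. By monotone convergence the same bound holds for $\nu=\nu_n$, even if $J(\nu_n)=\infty$. This is the lower bound in (\ref{thm1}). It also shows that $\int p_n^\alpha\to I_\alpha$ forces $J(\nu_n)\to0$.

{\it Upper bound.} Suppose that $J=J(\nu_n)\to0$, so that $\|\nu_n\|\le CJ^\alpha$ for large $n$. Put $j_0=\lceil2/\alpha\rceil$. The sum of the terms of $p_n$ with $j>j_0$ is dominated by $p_n$, so it is a function. By condition 1) its quasi-norm is at most
$$C\sum_{j>j_0}(CJ^\alpha)^j=O(J^2).$$
For $2\le j\le j_0$ and large $n$, condition 2) and Lemma \ref{multi} give
$$\nu_n^{*j}*q_{n,j}\le2J^{\alpha/2}\nu_n*g+2\phi_j+\nu_n^{*j}*|e_{n,j}| .$$
Applying condition 2) also to $j=0,1$, we obtain
$$p_n\le(1+v)g+t_n\,\nu_n*g+e_n,$$
where $t_n\to1$, $e_n\ge0$ and $\|e_n\|=O(\delta_n+J^{1+\alpha/3})$. Subadditivity of $t^\alpha$, Lemma \ref{gauge} and (\ref{model}) give the upper bound in (\ref{thm1}). In particular $\int p_n^\alpha\to I_\alpha$.
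\end{IEEEproof}

\section{Proof of the Main Theorem}

Assume conditions 1) and 2) of the Main Theorem. For $n\ge n_0$ the vector $S_n$ has a density $f_n$. Let $\mu_n=\Prob(Y\in\cdot\,,|Y|\le1)$. The law of $Y$ is $\mu_n+\nu_n/n$, so
\begin{equation}\label{binom}
f_n=\sum_{j=0}^n\binom nj n^{-j}\,\nu_n^{*j}*q_{n,j},\qquad q_{n,j}=\mu_n^{*(n-j)}.
\end{equation}
This has the form required in Theorem 1. We first check the conditions of that theorem and then evaluate the first integral on the right of (\ref{thm1}).

Write
$$\eps=\eps_{n,m},\qquad\lambda=\eps^{1/(2m+2)},\qquad\kappa=n\,\E\min\{|Y|^{2m+2},|Y|^{2m+3}\}.$$
We claim that
\begin{equation}\label{kappa}
\lambda\to0,\qquad\kappa+n^{-1/2}=O(\lambda),\qquad\kappa(\kappa+n^{-1/2})=o(\eps)+O(n^{-m-1}).
\end{equation}
Indeed, for any $a\ge0$, splitting at $|X|=a$ and using the Cauchy--Schwarz inequality gives
$$\kappa\le a^{2m+3}n^{-m-1/2}+\big(n^{-m}\eps\,\E[|X|^{2m+2}\one_{|X|>a}]\big)^{1/2}.$$
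With $a=0$ this reads $\kappa=O(n^{-m/2}\eps^{1/2})$, and the first two claims follow from (\ref{eps}). If $\E|X|^{2m+4}<\infty$, then $\kappa=O(n^{-m-1/2})$ and the third claim follows. Otherwise $n^{-m-1}=o(\eps)$. Letting $n\to\infty$ and then $a\to\infty$, we get $\kappa=o(n^{-m/2}\eps^{1/2})$, which again gives the third claim.

For entire functions $P$ on $\mathbb C^d$ depending on $n$, we write $P=O^*(t_n)$ if $|P(z)|\le Ct_ne^{C|z|}$ for all $z$. Such bounds can be multiplied, and they are preserved by $\W$. Put
$$w(z)=n\,\E\big[e^{z\cdot Y}\one_{|Y|\le1}-1\big],\qquad\text{so that}\qquad\int e^{z\cdot x}\,dq_{n,j}(x)=\Big(1+\frac{w(z)}n\Big)^{n-j}.$$
Since $\E X=0$, we have $w=\tilde w+B$, where
$$\tilde w(z)=\sum_{l=2}^{2m+2}n^{1-l/2}\,\frac{\E(z\cdot X)^l}{l!},\qquad
B(z)=n\,\E\Big[e^{z\cdot Y}\one_{|Y|\le1}-\sum_{l=0}^{2m+2}\frac{(z\cdot Y)^l}{l!}\Big].$$
Here $\tilde w=z\cdot z/2+O^*(n^{-1/2})$. Treating $|Y|\le1$ and $|Y|>1$ separately shows that $B=O^*(\kappa)$. Therefore
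\begin{equation}\label{w}
w=z\cdot z/2+O^*(\lambda).
\end{equation}
For a large fixed integer $N$ and a large constant $K$, define
$$\psi_j=(n-j)\sum_{l=1}^N\frac{(-1)^{l-1}}l\Big(\frac wn\Big)^l-\frac{z\cdot z}2,\qquad
V_j=\W\Big(\sum_{l=1}^N\frac{\psi_j^l}{l!}\Big),$$
$$r=K\sqrt{\log(1/\lambda)},\qquad v_{n,j}(x)=V_j(x)\one_{|x|\le r}.$$
The function $V_j$ is real on $\R^d$. For fixed $j$, both $\psi_j$ and $V_j$ are $O^*(\lambda)$. Since $e^{Cr}=\lambda^{-o(1)}$, it follows that $\sup|v_{n,j}|\to0$.

\begin{lemma}\label{local}
We have $\sup_{n,j}\|q_{n,j}\|<\infty$. If $N$ and $K$ are large enough, then for every fixed $j$ the measure $q_{n,j}$ has a density for large $n$, and
$$\|q_{n,j}-(1+v_{n,j})g\|=O(\eps^2).$$
\end{lemma}

The proof is a Fourier argument and is postponed to the Appendix.

\begin{lemma}\label{bulk}
If $N$ and $K$ are large enough, then
$$\frac1{I_\alpha}\int(1+v_{n,0})^\alpha g^\alpha=1+\sum_{j=1}^m\frac{a_j}{n^j}+\alpha L_{n,m}+o(\eps)+O(n^{-m-1}).$$
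\end{lemma}

\begin{IEEEproof}
Write $\langle P\rangle=I_\alpha^{-1}\int Pg^\alpha$ and $\Pi(v)=\sum_{l=0}^N\binom\alpha lv^l$. Use Taylor's formula on $|x|\le r$ and the bound $\Pi(V_0)=O^*(1)$ on $|x|>r$. The left side then equals
$$\langle\Pi(V_0)\rangle+O(\lambda^{N+1}+e^{-\alpha r^2/4}).$$
The error is $O(\eps^2)$ for large $N$ and $K$.

Let $\tilde\psi$ and $\tilde V$ be defined like $\psi_0$ and $V_0$, with $\tilde w$ in place of $w$. Both are $O^*(n^{-1/2})$, and $\psi_0=\tilde\psi+B+O^*(\kappa/n)$. Put $\tau=\kappa(\kappa+n^{-1/2})$. For $2\le l\le N$ we have $\psi_0^l-\tilde\psi^l=O^*(\tau)$, so $V_0=\tilde V+\W B+O^*(\tau)$. In the same way $V_0^l-\tilde V^l=O^*(\tau)$ for $2\le l\le N$. Thus
\begin{equation}\label{split}
\langle\Pi(V_0)\rangle=\langle\Pi(\tilde V)\rangle+\alpha\langle\W B\rangle+O(\tau).
\end{equation}

The function $\tilde\psi$ is a polynomial in $z$ and $h=n^{-1/2}$, and it is unchanged by $(z,h)\mapsto(-z,-h)$. So $\langle\Pi(\tilde V)\rangle$ is an even polynomial in $h$. For $N\ge2m+2$, $\tilde\psi$ agrees with the exponent in (\ref{formal}) through order $h^{2m}$. Hence $\langle\Pi(\tilde V)\rangle$ agrees with (\ref{coeff}) through that order, and
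$$\langle\Pi(\tilde V)\rangle=1+\sum_{j=1}^ma_jn^{-j}+O(n^{-m-1}).$$

The operator $\W$ maps $e^{z\cdot y}$ to $e^{x\cdot y-|y|^2/2}$. By (\ref{gauss}), $\langle\W e^{z\cdot y}\rangle=e^{\theta|y|^2/2}$. Comparing homogeneous parts in $y$, we see that $\langle\W(z\cdot y)^l\rangle/l!$ is zero for odd $l$ and equals $(\theta|y|^2/2)^j/j!$ for $l=2j$. Fubini's theorem gives $\langle\W B\rangle=L_{n,m}$. The lemma now follows from (\ref{split}) and (\ref{kappa}).
\end{IEEEproof}

\vspace{0.2cm}
For part (b) we need to compare $J_n$ with $\Sigma_n$. For $a>0$ put
$$\Sigma_n(a)=n^\alpha\sum_{Q\in\mathcal Q}\Prob\big(X\in\sqrt n\,Q,\ |X|>a\sqrt{n\log n}\big)^\alpha .$$
Then $\Sigma_n(1)=\Sigma_n$, and $\Sigma_n(a)=\|\nu_n\one_{|y|>a\sqrt{\log n}}\|$ for large $n$. For large $n$, Lemma \ref{basic} gives
\begin{align}
\Sigma_n(a)&\le C\big(J_n+n^{-\alpha a^2/5}\big),\label{SJ}\\
J_n&\le C\Sigma_n(a)+n^{1+\theta a^2/2}\,\Prob(|X|>\sqrt n).\label{JS}
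\end{align}
The first bound comes from (\ref{Jtail}). For the second, split $\nu_n$ at $|y|=a\sqrt{\log n}$ and apply one bound of (\ref{Jup}) to each part.

\begin{lemma}\label{tail}
Let $\omega_n=\omega(n)$, with $\omega$ positive and regularly varying of index $-\beta<0$. Then $J_n=O(\omega_n)$ if and only if $\Sigma_n=O(\omega_n)$, and likewise with $o$. Each of these conditions implies that $\E|X|^t<\infty$ for $0<t<2+2\beta/\alpha$.
\end{lemma}

\begin{IEEEproof}
We first show that the property $\Sigma_n(a)=O(\omega_n)$ does not depend on $a$. Given $a,a'>0$, choose an integer $l\ge(a/a')^2$ and put $n'=\lfloor n/l\rfloor$. Then $a\sqrt{n'\log n'}\le a'\sqrt{n\log n}$. Each cube of either of the grids $\sqrt n\,\mathcal Q$ and $\sqrt{n'}\,\mathcal Q$ meets a bounded number of cubes of the other. Hence $\Sigma_n(a')\le C\Sigma_{n'}(a)$. Since $\omega_{n'}=O(\omega_n)$, the claim follows.

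If $J_n=O(\omega_n)$, then (\ref{SJ}) with a large $a$ gives $\Sigma_n(a)=O(\omega_n)$. Therefore $\Sigma_n=O(\omega_n)$.

Conversely, let $\Sigma_n=O(\omega_n)$. By Lemma \ref{gauge},
$$n\,\Prob\big(|X|>\sqrt{n\log n}\big)\le\Sigma_n^{1/\alpha}\le n^{-\beta/\alpha+o(1)}.$$
Thus $\Prob(|X|>x)\le x^{-2-2\beta/\alpha+o(1)}$ as $x\to\infty$, which proves the statement on moments. Now take $a^2=\beta$ in (\ref{JS}). Since $\beta/\alpha=\beta+\theta\beta$, the last term there is at most $n^{-\beta-\theta\beta/2+o(1)}=o(\omega_n)$. So $J_n=O(\omega_n)$.

All three steps remain valid with $o(\omega_n)$ in place of $O(\omega_n)$ in the bounds for $J_n$ and $\Sigma_n(a)$.
\end{IEEEproof}

\vspace{0.2cm}
\begin{IEEEproof}[Proof of the Main Theorem]
(a) By (\ref{binom}) and Lemma \ref{local}, Theorem 1 applies to $p_n=f_n$ with $\delta_n=\eps^2$. The condition $\Delta_{n,m}\to0$ is the same as $\int f_n^\alpha\to I_\alpha$, so it is equivalent to $J_n\to0$. In that case (\ref{thm1}) and Lemma \ref{bulk} give
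$$\frac1{I_\alpha}\int f_n^\alpha=1+\sum_{j=1}^m\frac{a_j}{n^j}+\zeta_n,\qquad
\zeta_n=J_n+\alpha L_{n,m}+o(J_n+\eps)+O(n^{-m-1}).$$
The Tsallis remainder equals $\zeta_n/(1-\alpha)$. For the R\'enyi remainder, take logarithms. Since $\zeta_n\to0$, (\ref{coeff}) gives
$$\log\Big(\frac1{I_\alpha}\int f_n^\alpha\Big)=(1-\alpha)\sum_{j=1}^m\frac{b_j}{n^j}+(1+o(1))\zeta_n+O(n^{-m-1}).$$
As $\zeta_n=O(J_n+\eps)$ by (\ref{eps}), this proves (\ref{main}).

(b) Let $-\beta$ be the index of $\omega$, and let $s_*=\sup\{t:\E|X|^t<\infty\}>2$. For every $t\ge2$ with $\E|X|^t<\infty$,
\begin{equation}\label{epsmom}
\eps=O(n^{-m-1}+n^{1-t/2}).
\end{equation}
For $2m+2\le t\le2m+4$ this follows from $\eps\le n\,\E|Y|^t$, and for other $t$ from (\ref{eps}). In particular,
\begin{equation}\label{small}
s_*>2+2\beta\quad\Longrightarrow\quad\eps=O(n^{-m-1})+o(\omega_n).
\end{equation}

Suppose that $\Sigma_n=O(\omega_n)$. Lemma \ref{tail} gives $J_n=O(\omega_n)$ and $s_*\ge2+2\beta/\alpha>2+2\beta$. By (\ref{main}), (\ref{eps}) and (\ref{small}), $\Delta_{n,m}=O(\omega_n)$.

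Conversely, suppose that $\Delta_{n,m}=O(\omega_n)$. Part (a) gives $J_n\to0$ and
\begin{equation}\label{conv}
J_n=O(|\Delta_{n,m}|+\eps).
\end{equation}
Assume for a contradiction that $s_*\le2+2\beta$. By (\ref{epsmom}) and (\ref{conv}), $J_n=O(n^{-\beta'})$ for every $\beta'\in(0,(s_*-2)/2)$. Lemma \ref{tail} then gives $s_*\ge2+2\beta'/\alpha$ for all such $\beta'$. Hence $s_*-2\ge(s_*-2)/\alpha$, which is impossible because $2<s_*<\infty$ and $\alpha<1$. So $s_*>2+2\beta$. Now (\ref{small}) and (\ref{conv}) give $J_n=O(\omega_n)$, and Lemma \ref{tail} gives $\Sigma_n=O(\omega_n)$.

If $n^{-m-1}=o(\omega_n)$, the conclusion of (\ref{small}) becomes $\eps=o(\omega_n)$. The same two arguments then prove the statement with $o$.
\end{IEEEproof}

\vspace{0.2cm}
\begin{IEEEproof}[Proof of the Corollary]
Put $\xi_n=n^{1-s/2}$. In all three parts, $\E|X|^{2m+2}<\infty$ and $n^{-m-1}\le\xi_n=o(\omega_n)$.

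(i) By (\ref{holder}) with $r=\sqrt{\log n}$,
$$\Sigma_n\le C(\log n)^{-\gamma/2}\big(\xi_n\,\E[|X|^s\one_{|X|>\sqrt n}]\big)^\alpha=o(\omega_n).$$
Apply part (b) of the Main Theorem.

(ii) Fix $a$ with $\alpha a^2/5\ge(s-2)/2$. For every $X$ as in (i), formulas (\ref{main}), (\ref{epsmom}) and (\ref{SJ}) give, for large $n$,
\begin{equation}\label{lower}
\Delta_{n,m}\ge c\,\Sigma_n(a)-C\xi_n .
\end{equation}
Choose $n_1<n_2<\cdots$ with $\delta_{n_l}+\xi_{n_l}/\omega_{n_l}\le2^{-l}$, and put $x_l=a\sqrt{n_l\log n_l}$. Let the law of $X$ be the following mixture. For each $l\ge1$, the uniform law on the shell $x_l<|x|<2x_l$ has weight $2^{-l}x_l^{-s}$. The uniform law on a centred ball has the remaining weight.

If $n_1$ is large, the shells contribute less than $1$ both to the total mass and to $\E|X|^2$. We can then choose the radius of the ball so that $\E|X|^2=d$. By rotation invariance, $X$ has mean zero and identity covariance. Its density is bounded and $\E|X|^s<\infty$.

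After division by $\sqrt{n_l}$, the $l$th shell has volume at most $C(\log n_l)^{d/2}$ and contains at least $c(\log n_l)^{d/2}$ cubes of $\mathcal Q$. Hence
$$\Sigma_{n_l}(a)\ge c(\log n_l)^{d(1-\alpha)/2}\big(n_l2^{-l}x_l^{-s}\big)^\alpha\ge c\,2^{-\alpha l}\omega_{n_l}.$$
By (\ref{lower}), $\Delta_{n_l,m}/(\delta_{n_l}\omega_{n_l})\ge c\,2^{(1-\alpha)l}$ for large $l$.

(iii) Uniformly on $|y|>1$, the density of $\nu_n$ is $(1+o(1))A\xi_n|y|^{-d-s}$. The convolution of $g$ with $|y|^{-d-s}\one_{|y|>1}$ is asymptotic to $|x|^{-d-s}$ at infinity. Let $k_n=\nu_n*g$ and $r_n=\sqrt{(s-2)\log n}$, so that $e^{-r_n^2/2}=\xi_n$. For each $b>0$,
\begin{equation}\label{power}
\int_{|x|>br_n}k_n^\alpha\sim\gamma^{-1}\Omega_d(A\xi_n)^\alpha(br_n)^{-\gamma}.
\end{equation}
For $b<1$, (\ref{F1}) gives
$$I_\alpha J_n\le\int_{|x|>br_n}k_n^\alpha+\int_{|x|\le br_n}g^{\alpha-1}k_n .$$
Since $\int k_n=O(\xi_n)$, the last integral is $O(\xi_n^{1-(1-\alpha)b^2})=o(\omega_n)$. For $b>1$,
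$$I_\alpha J_n\ge\int_{|x|>br_n}k_n^\alpha-\int_{|x|>br_n}g^\alpha ,$$
and the last integral is $\xi_n^{\alpha b^2+o(1)}=o(\omega_n)$. Using (\ref{power}) and letting $b\to1$, we get
$$I_\alpha J_n\sim\gamma^{-1}\Omega_dA^\alpha(s-2)^{-\gamma/2}\omega_n .$$
All moments of order less than $s$ are finite, so $\eps=o(\omega_n)$ by (\ref{epsmom}). Formula (\ref{main}) completes the proof.
\end{IEEEproof}

\section{Conclusion and discussion}

For $0<\alpha<1$, the entropies of $S_n$ have the same formal expansion as for $\alpha>1$, but the remainder behaves differently. For the power tails in part (iii) of the Corollary, a large summand occurs with probability about $n^{-(s-2)/2}$. Up to a logarithm, it raises the entropy by the $\alpha$th power of that probability. This is why the moment exponent needed for the rate $1/n$ on the line moves from $4$ to $2+2/\alpha$.

The term $L_{n,m}$ in (\ref{main}) can also dominate, and the sign can then be reversed. Let $\alpha>d/(d+2)$ and $0<\delta<1/\theta$. Suppose that $X$ has a density $f(x)\sim A|x|^{-d-2}(\log|x|)^{-1-\delta}$ with $A>0$. Then $D_n=\E[|X|^2\one_{|X|>\sqrt n}]$ has exact order $(\log n)^{-\delta}$. The density of $\nu_n$ is at most $C(\log n)^{-1-\delta}|y|^{-d-2}$, so (\ref{Jup}) gives
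$$J_n=O\big((\log n)^{-\alpha(1+\delta)}\big)=o(D_n).$$
Both $n\,\Prob(|Y|>1)$ and $n\,\E[|Y|^4\one_{|Y|\le1}]$ are $O((\log n)^{-1-\delta})$. Hence $\eps_{n,0}\sim D_n$ and $L_{n,0}\sim-\theta D_n/2$, and (\ref{main}) yields
$$R_\alpha(S_n)-R_\alpha(G)\sim-\tfrac12\,\E\big[|X|^2\one_{|X|>\sqrt n}\big].$$

When $J_n$ and $\alpha L_{n,m}$ cancel to first order, (\ref{main}) gives only an upper bound on $|\Delta_{n,m}|$. Part (b) of the Main Theorem shows that such cancellation does not affect the rates considered there, provided a moment of order greater than two is finite. We do not know whether the necessity of the tail condition in (b) holds without that assumption. Our constants depend on $\alpha$, $d$ and the law of $X$, and no uniformity as $\alpha\to0$ or $\alpha\to1$ is claimed.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma \ref{local}]
{\it Step 1: tails.} For real $z$ and all $0\le j\le n$,
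\begin{equation}\label{mgf}
\int e^{z\cdot x}\,dq_{n,j}(x)\le\exp(\max\{w(z),0\}).
\end{equation}
By (\ref{w}) the right side is bounded for $|z|=1$. Hence $q_{n,j}(Q)\le Ce^{-|x|}$ whenever $x\in Q\in\mathcal Q$. This proves that $\sup_{n,j}\|q_{n,j}\|<\infty$.

For large $n$ and real $z$ with $|z|=r$, (\ref{w}) gives $w(z)\le r^2/2+1$. Suppose that a cube $Q$ contains a point $x$ with $|x|>r$. Applying (\ref{mgf}) with $z=rx/|x|$ gives, for large $n$,
$$q_{n,j}(Q)\le\exp\big(r^2/2+1-r(|x|-\sqrt d)\big)\le\exp(-r^2/8-|x|/8).$$
The same argument applies to $g$. Summing over the cubes, we get
\begin{equation}\label{outer}
\|q_{n,j}\one_{|x|>r}\|+\|g\one_{|x|>r}\|\le Ce^{-\alpha r^2/8}=C\lambda^{\alpha K^2/8}.
\end{equation}

{\it Step 2: removing an exponentially small part.} Fix $j$ and write $q=q_{n,j}$. It is dominated by the law of $(X_1+\dots+X_{n-j})/\sqrt n$, so it has a density once $n-j\ge n_0$.

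Restrict the law of $X$ to a centred ball of positive probability. The $n_0$-fold convolution of this restriction is nonzero, compactly supported and absolutely continuous. It therefore dominates $\eta\rho$ for some $\eta\in(0,1)$ and some bounded, compactly supported probability density $\rho$. So for large $n$,
$$\mu_n^{*n_0}=\eta\rho_n+\sigma_n,\qquad\rho_n(x)=n^{d/2}\rho(\sqrt n\,x),$$
where $\sigma_n\ge0$ has mass at most $1-\eta$. Write $n-j=n_0\ell+\ell'$ with $0\le\ell'<n_0$. For large $n$ we have $\ell-1\ge n/(2n_0)$. Put
$$q^\circ=\mu_n^{*\ell'}*\big(\mu_n^{*n_0\ell}-\sigma_n^{*\ell}\big).$$
Then $0\le q^\circ\le q$ and $\int(q-q^\circ)\le(1-\eta)^\ell\le e^{-cn}$.

{\it Step 3: high frequencies.} Write $\hat\sigma(t)=\int e^{\ii t\cdot x}d\sigma(x)$. Taylor's formula at the origin and the Riemann--Lebesgue lemma, together with $|\hat\rho(t)|<1$ for $t\neq0$, give $|\hat\rho(t)|\le1-c\min\{|t|^2,1\}$. Both $|\hat\mu_n|^{n_0}$ and $|\hat\sigma_n|$ are therefore at most
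$$b(t):=1-\eta+\eta|\hat\rho(t/\sqrt n)|\le\exp\big(-c\min\{|t|^2/n,1\}\big).$$
It follows that
$$|\hat q^\circ(t)|\le2b(t)^\ell,\qquad|\hat q^\circ(t)|\le\ell\,|\hat\rho(t/\sqrt n)|\,b(t)^{\ell-1}.$$
Note that $r=O(\sqrt{\log n})$ by (\ref{kappa}). Use the first bound for $r<|t|\le\sqrt n$ and the second for $|t|>\sqrt n$. Since $\hat\rho\in L^2$,
\begin{equation}\label{high}
\int_{|t|>r}|\hat q^\circ|^2\le Ce^{-cr^2}+Cn^{2+d/2}e^{-cn}\le C\lambda^{cK^2}.
\end{equation}
Here $c$ does not depend on $N$, $K$ or $j$.

{\it Step 4: low frequencies.} Let $P=\sum_{l=0}^N\psi_j^l/l!$. Since $P=O^*(1)$, a shift of the contour in the Fourier inversion formula shows that $(1+V_j)g=(\W P)g$ has Fourier transform $e^{-|t|^2/2}P(\ii t)$. The square of its modulus has integral at most $Ce^{-r^2/2}$ over $|t|>r$.

For $|t|\le r$ and large $n$, the relations $e^{Cr}=\lambda^{-o(1)}$ and $1/n=O(\lambda^2)$ give
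$$|w(\ii t)|\le\lambda^{-1/2},\qquad|w(\ii t)|/n\le\lambda,\qquad|\psi_j(\ii t)|\le\lambda^{1/2}.$$
Expanding first the logarithm and then the exponential, we obtain, uniformly on $|t|\le r$,
$$\hat q(t)=\exp\big(-|t|^2/2+\psi_j(\ii t)+O(\lambda^{N-1/2})\big)=e^{-|t|^2/2}\big(P(\ii t)+O(\lambda^{N/2})\big).$$
Also $|\hat q-\hat q^\circ|\le e^{-cn}$, which is smaller than any fixed power of $\lambda$ for large $n$. With (\ref{high}), Plancherel's theorem gives
$$\int|q^\circ-(1+V_j)g|^2\le C(\lambda^N+\lambda^{cK^2}).$$

At most $Cr^d$ cubes meet the ball $|x|\le r$. Apply the Cauchy--Schwarz inequality on each of them and restore $q-q^\circ$. This gives
$$\|(q-(1+V_j)g)\one_{|x|\le r}\|\le Cr^d(\lambda^N+\lambda^{cK^2})^{\alpha/2}.$$
Since $\eps^2=\lambda^{4m+4}$, this bound and (\ref{outer}) are $O(\eps^2)$ once $N$ and $K$ exceed thresholds that do not depend on $j$.
\end{IEEEproof}

\vspace{0.2cm}
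\begin{IEEEproof}[Proof of (\ref{b1})]
Put $\chi_3(z)=\E(z\cdot X)^3$ and $\chi_4(z)=\E(z\cdot X)^4-3(z\cdot z)^2$. Then $P_1=\chi_3/6$ and $P_2=\chi_4/24+\chi_3^2/72$. In the notation of Lemma \ref{bulk}, (\ref{coeff}) gives
$$b_1=\frac{a_1}{1-\alpha}=\frac1\theta\langle U_2\rangle-\frac\alpha2\langle U_1^2\rangle .$$
Let $G,G',G''$ be independent standard Gaussian vectors, and put $Z=\alpha^{-1/2}G''+\ii G$ and $Z'=\alpha^{-1/2}G''+\ii G'$. Then $\langle U_2\rangle=\E P_2(Z)$ and $\langle U_1^2\rangle=\E P_1(Z)P_1(Z')$. The covariances are $\E Z_pZ_q=\E Z'_pZ'_q=\theta\delta_{pq}$ and $\E Z_pZ'_q=\delta_{pq}/\alpha$. Put
$$\Gamma_3=\sum_{p,q,r}\big(\E X^{(p)}X^{(q)}X^{(r)}\big)^2,\qquad\Gamma_4=\E|X|^4-d(d+2),\qquad M=\big|\E[|X|^2X]\big|^2 .$$
Wick's formula gives
$$\E\chi_4(Z)=3\theta^2\Gamma_4,\qquad\E\chi_3(Z)^2=\theta^3(6\Gamma_3+9M),\qquad\E\chi_3(Z)\chi_3(Z')=\frac{6\Gamma_3}{\alpha^3}+\frac{9\theta^2M}\alpha .$$
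The terms containing $M$ cancel, leaving $b_1=\theta\Gamma_4/8-(\alpha^{-2}-\theta^2)\Gamma_3/12$. This is (\ref{b1}). For $d=1$ it is the same expression that was found in \cite{BM} for $\alpha>1$.
\end{IEEEproof}

\end{document}
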